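# A Linear-Time 2-Approximation for Partial Vertex Cover: Opening Vertices One Edge Early

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PARTIAL VERTEX COVER problem the input is a graph with $n$ weighted vertices and $m$ edges, and we look for a lightest set of vertices that leaves at most $s$ edges uncovered. We give a deterministic primal-dual 2-approximation that takes $O(n+m)$ time. The weights may be arbitrary nonnegative reals, and each arithmetic operation or comparison counts as one step. This improves on the $O(n\log n+m)$ bound of Mestre.

The method extends to soft capacities and to hypergraphs whose edges have at most $f$ vertices, $f\ge 2$. There we obtain the ratio $f\left(1-\frac{1}{2\Delta+2}\right)$, where $\Delta$ is at most the maximum degree. For graphs this is $2-\frac1{\Delta+1}$. This second algorithm runs in linear time on a word RAM when the weights are integers that fit in a word.

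## 1 Introduction

Bar-Yehuda and Even [2] showed in 1981 that weighted VERTEX COVER can be approximated within a factor of 2 in linear time. No smaller constant is achievable in polynomial time under the Unique Games Conjecture, unless P = NP [13], and a recent preprint [16] removes the need for the conjecture. It is natural to ask which generalizations of the problem admit the same ratio in the same time.

In PARTIAL VERTEX COVER a solution may leave any $s$ edges uncovered. The first 2-approximation, due to Bshouty and Burroughs [5], rounds a linear program. Combinatorial algorithms followed. That of Hochbaum [12] takes $O(nm\log\frac{n^2}{m}\log n)$ time, that of Bar-Yehuda [1] takes $O(n^2)$, and that of Gandhi, Khuller and Srinivasan [8] takes $O(n(n\log n+m))$. The best bound we know of is the $O(n\log n+m)$ of Mestre [15], whose paper is the closest to ours. Ratios below 2 are known for unweighted graphs of bounded degree [8, 11], and recent LP-based work handles several coverage requirements at once [6, 7]. Those results do not improve the running time.

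Our main result is a 2-approximation for weighted partial vertex cover that runs in $O(n+m)$ time, using only arithmetic and comparisons on the weights. It matches the algorithm of Bar-Yehuda and Even in both ratio and time, for every $s$.

We also treat PARTIAL CAPACITATED VERTEX COVER, in which several copies of a vertex $v$ may be bought and each copy serves at most $k_v$ edges. Factor 2 in $O(n\log n+m)$ time is stated by Guha et al. [10] for $s=0$ and by Mestre [15] for all $s$. Bar-Yehuda et al. [3] obtain factor $f$ in hypergraphs of rank $f$. We obtain a ratio slightly below $f$. The time is linear on a word RAM with integer weights. With real weights, arithmetic and comparisons it is $O(N+n\log\log N)$, where $N$ is the input size.

A remark on the baseline is in order. The implementation in [15] increases keys in a queue from which minima are extracted, whereas the constant amortized bound of Fibonacci heaps is for decreases. What follows directly from that description is $O((n+m)\log n)$. We compare against the stated bound, and nothing below depends on it.

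The primal-dual algorithms for these problems use a priority queue to find the exact moment at which a vertex becomes tight. We open a vertex as soon as it is *one edge short* of being tight. After redundant vertices are removed, each remaining opened vertex has an edge that no other chosen vertex touches. That edge has been charged only once, so it can pay for the shortfall, and the ratio stays at 2. This tolerance lets us replace the queue by a fixed timetable that inspects each vertex a number of times proportional to its degree. A second change is that we rank candidate solutions by their *lower bounds* instead of their costs, so only one of them is ever built.

Several ingredients are borrowed. The pruning step, the lower bound attached to a guessed vertex, and the accounting for the last two vertices come from [15]. Raising dual variables one edge at a time comes from [2], and our treatment of capacities adapts the charging scheme of [10, 15]. Reverse deletion is standard [9]. Nearly tight vertices were used by Khuller, Vishkin and Young [14], where the tolerance appears in the ratio as $2+\varepsilon$.

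## 2 LP Formulation

We first take all vertices of weight zero and delete the edges they cover. We then delete isolated vertices. So we may assume that the weights are positive, that $n\le 2m$, and that $0\le s<m$. Write $\delta(v)$ for the set of edges at $v$, $y(A)$ for $\sum_{e\in A}y_e$, and OPT for the optimal cost. The usual relaxation and its dual are

$$
\begin{array}{ll}
\min\ \sum_v w_vx_v & \\
p_e+x_u+x_v\ge 1 & \forall\, e=\{u,v\}\\
\sum_e p_e\le s,\quad x,p\ge0 &
\end{array}
\qquad\qquad
\begin{array}{ll}
\max\ y(E)-sz & \\
y(\delta(v))\le w_v & \forall\, v\\
0\le y_e\le z & \forall\, e.
\end{array}
$$

We call $\lambda_v=y(\delta(v))$ the *load* of $v$, and say that $v$ is *tight* if $\lambda_v=w_v$. Let $D=y(E)-sz$.

The relaxation has an unbounded integrality gap, so $D$ alone is too weak a lower bound. The remedy of [8, 15] is to guess one vertex of the optimum and to ignore the constraints of vertices that the optimum avoids. We use it in the following form.

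**Lemma 1.** *Suppose $0\le y_e\le z$ for every edge. Let $X$ be a feasible cover with $\lambda_v\le w_v$ for all $v\in X$, and let $h\in X$. Then $w(X)\ge D+w_h-\lambda_h$.*

*Proof.* The edges that $X$ misses have total value at most $sz$, so $\sum_{v\in X}\lambda_v\ge D$. Moreover $\sum_{v\in X}(w_v-\lambda_v)\ge w_h-\lambda_h$. Add the two inequalities. □

The next section proves our main theorem.

**Theorem 1.** *PARTIAL VERTEX COVER with nonnegative real weights has a deterministic 2-approximation that runs in $O(n+m)$ time, where each addition, subtraction, multiplication, division or comparison takes unit time.*

## 3 Primal-Dual algorithm

The dual variables start at zero, and we refer to $z$ as the time. An edge is either *active*, in which case $y_e=z$, or *frozen*, in which case $y_e$ never changes again. All edges start active. Let $F$ be the set of frozen edges and $d_v$ the number of active edges at $v$. Put $\sigma_v=y(\delta(v)\cap F)$, and call $\rho=m-s-|F|$ the *residual demand*. Then

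$$\lambda_v=\sigma_v+d_vz,\qquad D=y(F)+\rho z. \tag{1}$$

To *open* a vertex $v$ is to append it to a list $C$ and freeze its active edges. We denote the set of those edges by $F_v$. Other vertices will be *disallowed*, that is, placed in a set $R$. A vertex $v$ is *live* if $v\notin R$ and $d_v\ge1$. We maintain the invariant

$$\lambda_v\le w_v\quad\text{for all } v\notin R. \tag{I}$$

The *key* of a live vertex is $\kappa_v=(w_v-\sigma_v)/d_v$. This is the time at which $v$ would become tight if no more of its edges froze. By (I), $\kappa_v\ge z$.

Besides raising $z$ together with the active edges, the algorithm uses three steps.

**Pruning.** Disallow every live vertex $h$ with $d_h\ge\rho$, and record its *bound* $b_h=D+w_h-\lambda_h$.

**Early opening.** Call a live vertex $v$ *ripe* if $w_v-\lambda_v\le z$. This step opens one ripe vertex.

**Jump to time $Z\ge z$.** Let $S$ be the set of live vertices with $\kappa_v<Z$. The step is permitted only if $\sum_{v\in S}d_v<\rho/2$. Take the active edges incident to $S$ one at a time, and increase $y_e$ until it equals $Z$ or an endpoint of $e$ in $S$ is tight. Then open all tight vertices of $S$, one after another. Finally set $z$, and the value of every edge that is still active, to $Z$.

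A jump preserves (I). An edge incident to $S$ that stopped below $Z$ has a tight endpoint in $S$ and gets frozen, so the final assignment changes no load in $S$. A live vertex outside $S$ has key at least $Z$ and cannot be overloaded.

We prune at time zero, after each early opening, and after each jump. Consequently, whenever an early opening or a jump begins,

$$d_v\le\rho-1\quad\text{for every live } v. \tag{2}$$

An early opening therefore freezes fewer than $\rho$ edges, and a jump freezes fewer than $\rho/2$. Thus $\rho\ge1$ throughout. The algorithm may stop once

$$\sum_{v\text{ live}}d_v<\rho. \tag{3}$$

It then selects the vertex $h\in R$ with the smallest bound and builds a cover from it. The next two lemmas show that this gives a 2-approximation, however the steps are scheduled, provided (I) is maintained.

**Lemma 2.** *If (3) holds, then $R\neq\emptyset$ and $\min_{h\in R}b_h\le \mathrm{OPT}$.*

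*Proof.* By (3), the vertices outside $R$ cover fewer than $|F|+\rho=m-s$ edges. So an optimal cover $X$ meets $R$. Consider the first pruning step that disallowed a vertex $h\in X$. When that step began, (I) applied to all of $X$. Lemma 1 gives $b_h\le w(X)$. □

**Lemma 3.** *For any $h\in R$, a feasible cover of weight at most $2b_h$ can be built in $O(n+m)$ time.*

*Proof.* All quantities refer to the moment when $h$ was disallowed. Put $\gamma=w_h-\lambda_h\ge0$, so that $b_h=D+\gamma$.

Start with $X=\{h\}$ and read $C$ backwards. Add $v$ to $X$ if some edge $e_v\in F_v$ is not yet covered by $X$. This takes linear time. The final set covers $F$ and the $d_h\ge\rho$ active edges at $h$, so it is feasible.

Let $v\in X-h$. The other endpoint of $e_v$ is not in $X$. By the choice of $e_v$, it is neither $h$ nor a vertex added to $X$ before $v$. Nor was it opened before $v$, because then $e_v$ would already have been frozen. Furthermore,

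$$w_v\le\lambda_v+y_{e_v}.$$

Indeed, if $v$ was opened in a jump then it is tight. Otherwise it was ripe when opened, and $y_{e_v}$ is the time of that opening. Summing, we get

$$w(X)\le\gamma+\sum_{v\in X}y(\delta(v))+\sum_{v\in X-h}y_{e_v}, \tag{4}$$

and no edge is counted more than twice on the right. We show that $w(X)\le\gamma+2D$, according to what preceded the pruning step.

If $h$ was disallowed in the initial pruning step, then $y=0$ and there is nothing to prove.

Suppose $h$ was disallowed after a jump, and let $\rho^-$ be the residual demand before the jump. Then $d_h<\rho^-<2\rho$. Only $h$ counts active edges in (4), so
$$w(X)\le\gamma+2y(F)+d_hz\le\gamma+2D.$$

Suppose $h$ was disallowed after the early opening of a vertex $r$. Mark values from just before that opening with a minus sign. The opening changed neither $y$ nor $z$. The edges outside $F^-$ have value $z$ and touch no vertex of $C-r$. By (2) and (1),
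$$w(X)\le\gamma+2y(F^-)+(d_r^-+1+d_h^-)z\le\gamma+2y(F^-)+2\rho^-z=\gamma+2D. \qquad\square$$

It remains to reach (3) in linear time while maintaining (I).

**Bookkeeping.** Each vertex stores $d_v$, $\sigma_v$ and a doubly linked list of its active edges. We also store $\rho$, $y(F)$ and the left side of (3). The values of active edges are implicit. By (1), any load, key or bound can be evaluated in constant time. With each disallowed vertex we record the current length of $C$.

Live vertices are kept in doubly linked lists indexed by $d_v$. When the residual demand drops from $\rho^-$ to $\rho$, pruning empties the lists numbered $\rho,\dots,\rho^--1$. So all freezing and pruning together take $O(n+m)$ time.

**Sweeps.** Suppose $z=Z>0$, and let $A$ be a set of live vertices. A *sweep* over $A$ advances the time from $Z$ to $2Z$ as follows. For $v\in A$, let $\pi_v$ be the least power of two that is at least the present value of $d_v$. Inspect $v$ at the times
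$$Z\,(1+i/\pi_v),\qquad i=0,1,\dots,\pi_v-1.$$
If $v$ is live and ripe when inspected, open it and prune. Simultaneous inspections are made in any order.

**Lemma 4.** *A sweep preserves (I) for the vertices of $A$. Apart from freezing and pruning, it takes $O(1+\sum_{v\in A}d_v)$ time.*

*Proof.* If $v$ is still live after an inspection, then $w_v-\lambda_v>z\ge Z$. Until its next inspection, or the end of the sweep, its load grows by at most $d_vZ/\pi_v\le Z$. If $v$ is not live, then either $v\in R$ or its load no longer changes.

For the running time, let $\pi=\max_{v\in A}\pi_v$. Create an array of $\pi$ lists, and put $v$ in those whose index is a multiple of $\pi/\pi_v$. Reading the array from left to right gives the inspections in order. The cost is $O(1+\sum_{v\in A}\pi_v)$, and $\pi_v<2d_v$. □

**First stage.** Assume $m\ge16$, since smaller instances can be solved by enumeration. Logarithms are to base 2. As long as (3) fails and $\rho>m/\log m$, we perform the following *round*.

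1. Let $Z$ be the least number such that the live vertices with $\kappa_v\le Z$ have total active degree at least $\rho/2$. Let $A$ be the set of live vertices with $\kappa_v<2Z$.
2. Jump to time $Z$ and prune.
3. Sweep from $Z$ to $2Z$ over the vertices of $A$ that are still live.

The number $Z$ exists because (3) fails. It is a key, so $Z\ge z$ and $Z>0$. Its minimality makes the jump permissible. A live vertex outside $A$ has key at least $2Z$, so it cannot be overloaded during the round. Together with Lemma 4, this shows that a round preserves (I).

Apart from freezing and pruning, steps 2 and 3 cost $O(\rho+\sum_{v\in A}d_v)$, with all values taken at the start of the round.

**Lemma 5.** *Summed over all rounds, both $\rho$ and $\sum_{v\in A}d_v$ are $O(m)$.*

*Proof.* Suppose $v$ is live at the start of a round, with key $\kappa_v$ and active degree $d_v$. Suppose that at a later time $z'$ it is outside $R$ and has active degree $d_v'$. Its load is then at least $\sigma_v+d'_vz'$, so (I) gives

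$$d'_v\,z'\le\kappa_vd_v. \tag{5}$$

Consider the first round in which $v\in A$, so that $\kappa_v<2Z$. The time at least doubles in every round, so the $j$-th round after this one starts at a time $z'\ge2^jZ$. If $v$ is live then, (5) gives $d'_v\le2^{1-j}d_v$. Hence $v$ contributes at most $3|\delta(v)|$ to the second sum.

For the first sum, consider a round in which no vertex is disallowed. Apply (5) with $z'=2Z$. Every vertex with $\kappa_v\le Z$ loses at least half of its active edges during the round. These vertices had total active degree at least $\rho/2$, so at least $\rho/8$ edges freeze.

It follows that every round either freezes at least $\rho/8$ edges, or disallows a vertex while the residual demand exceeds $7\rho/8$. In the second case that vertex has degree more than $7\rho/8$. Each edge is frozen at most once and each vertex is disallowed at most once. So the first sum is at most $8m+\frac87\cdot2m$. □

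We cannot afford to scan all vertices in step 1 of every round, so we keep a shrinking pool of candidates. Define

$$K=2\rho+\lceil2\log m\rceil-|R|.$$

While $\rho>m/\log m$, every vertex of $R$ has degree above $m/\log m$, so $|R|\le2\log m$. Also $\log m\le m/\log m$ for $m\ge16$. Hence, at the start of every round,

$$2\rho\le K=O(\rho). \tag{6}$$

Say that a round *affects* a vertex if it disallows the vertex or freezes one of its edges. A live vertex that is not affected stays live and keeps its key. If $K'$ is the value of $K$ after the round, then at most $K-K'$ vertices are affected, by the definition of $K$. Every vertex of $A$ is affected, since otherwise it would violate (I) at time $2Z$.

At the start of each round, the *pool* $Q$ consists of $K$ live vertices with smallest keys, or of all live vertices if there are fewer than $K$. Ties are broken arbitrarily. The first pool is found in $O(n)$ time by linear-time selection [4]. By (6), the value $Z$ is determined by the vertices of $Q$, and repeated median selection finds it in $O(|Q|)$ time. There are now two cases.

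Suppose $|Q|=K$ and every key in $Q$ is below $2Z$. Then the round affects at least $K$ vertices, so $K'\le0$. By (6) this is the last round. We find $A$ by scanning all vertices.

Otherwise $A\subseteq Q$, and we find $A$ by scanning $Q$. If another round follows, we select its pool from the members of $Q$ that are still live. This is clearly correct if $Q$ contained all live vertices. If it did not, then $|Q|=K$, and at least $K'$ members of $Q$ stay live with unchanged keys. A live vertex outside $Q$ had a key at least as large as theirs, and at least $2Z$. Its key has not decreased, because its edges froze at values at most $2Z$, and
$$\frac{\kappa d-y}{d-1}\ge\kappa\qquad\text{whenever } y\le\kappa \text{ and } d\ge 2.$$
So $Q$ still contains $K'$ live vertices with smallest keys.

Thus step 1 and the pool cost $O(\rho)$ per round, plus $O(n)$ overall. By Lemma 5, the first stage takes $O(n+m)$ time.

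**Second stage.** If (3) still fails, then $\rho\le m/\log m$, and ordinary heaps are fast enough. Until (3) holds, we raise $z$ to the smallest key, open a vertex with that key, and prune. This preserves (I). The opened vertex is tight, and hence ripe.

Let $\rho_0$ be the residual demand when this stage begins. For each $d<\rho_0$ we keep a binary heap, ordered by key, of the live vertices with $d_v=d$. One more heap holds the minima of the nonempty heaps. All of them can be built in $O(n+m)$ time.

Fewer than $\rho_0$ edges freeze in this stage, and each causes $O(1)$ heap operations. Pruning discards whole heaps, at a cost of $O(1)$ per vertex and $O(\log n)$ per heap. The stage therefore takes $O(n+m+\rho_0\log n)=O(n+m)$ time.

We finish by applying Lemma 3 to the vertex of $R$ with the smallest bound. By Lemma 2, the cover has weight at most $2\,\mathrm{OPT}$. Theorem 1 follows. □

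## 4 Generalization

We turn to PARTIAL CAPACITATED VERTEX COVER in hypergraphs. Every edge has between 1 and $f$ vertices, where $f\ge2$, and repeated edges are allowed. Each vertex has a weight $w_v\ge 0$ and an integer capacity $k_v\ge1$. A solution assigns at least $m-s$ edges, each to one of its vertices. If $\varphi(v)$ is the set of edges assigned to $v$, the solution buys $\lceil|\varphi(v)|/k_v\rceil$ copies of $v$ at price $w_v$ each. The input size is $N=n+\sum_e|e|$.

As in Section 2, we may assume that the weights are positive, that no vertex is isolated, and that $0\le s<m$. We may also assume $k_v\le|\delta(v)|$. Put

$$\Delta=\max_v k_v,\qquad\beta=\frac{4\Delta+1}{4\Delta+4},$$

and note that $f\beta>1$. The algorithm of this section makes no jumps. Instead it scales the weights, which lets it decide in advance when each vertex joins the sweeps.

**Scaling.** Let $W$ be the $(m-s)$-th smallest of the numbers $\min_{v\in e}w_v$, $e\in E$. It can be found in $O(N)$ time. Every solution buys a vertex of weight at least $W$. Assigning the $m-s$ edges with the smallest such numbers to their lightest vertices costs at most $mW$. Hence $W\le\mathrm{OPT}\le mW$.

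Let $M=(4\Delta+1)m$. Delete the vertices heavier than $mW$, which no optimal solution uses. Delete every edge that becomes empty, and decrease $s$ by one for each. Replace each remaining weight by $\lceil Mw_v/W\rceil$, an integer between 1 and $N^{O(1)}$.

A solution buys at most $m$ copies. In the original units, the rounding therefore increases its cost by at most $mW/M\le\mathrm{OPT}/(4\Delta+1)$. So an $f\beta$-approximation for the new weights has ratio at most

$$f\beta\cdot\frac{4\Delta+2}{4\Delta+1}=f\left(1-\frac1{2\Delta+2}\right) \tag{7}$$

for the original weights. From now on we work with the scaled instance.

**Loads.** We keep the notation $F$, $F_v$, $d_v$, $\rho$, $D$ and $R$, and the meaning of *open* and *live*. The load $\lambda_v$ is now the sum of the $k_v$ largest values $y_e$ with $e\in\delta(v)$, and (I) refers to this load.

Lemma 1 remains valid, with $X$ the set of vertices that a solution buys and $w(X)$ replaced by the cost of that solution. Indeed, if the solution buys $x_v$ copies of $v$, then $x_v\lambda_v\ge y(\varphi(v))$. Its cost is therefore
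$$\sum_vx_v\lambda_v+\sum_vx_v(w_v-\lambda_v)\ge D+w_h-\lambda_h.$$

List the edges in the order in which they froze, followed by the active edges in any order. Since there are no jumps, $y$ is nondecreasing along this list. Let $L_v$ consist of the last $k_v$ edges of $\delta(v)$. Put $c_v=\min\{k_v,d_v\}$ and redefine $\sigma_v=y(L_v\cap F)$. Then

$$\lambda_v=y(L_v)=\sigma_v+c_vz.$$

To maintain $\sigma_v$, we add $z$ to it whenever an edge of $\delta(v)$ freezes and $d_v\le k_v$ held just before.

A live vertex is now called *ripe* if $w_v-\lambda_v\le z/4$. Since $\lambda_v\le\Delta z$, every vertex satisfies

$$\lambda_v+z/4\le\beta(\lambda_v+z). \tag{8}$$

In particular, a ripe vertex has $w_v\le\beta(\lambda_v+z)$.

**The algorithm.** Pruning now disallows every live vertex $h$ with $c_h\ge\rho$. We prune at time zero and after each opening. When an inspection finds a live and ripe vertex $v$, we open it if $d_v<\rho$ and disallow it otherwise. In the latter case $k_v<\rho\le d_v$, because $v$ survived the last pruning step. Whenever a vertex $h$ is disallowed, we record $b_h=D+w_h-\lambda_h$. As before, $\rho\ge1$ throughout.

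In what follows, powers of two may have negative exponents. Let $\omega_v$ be the largest power of two not exceeding $w_v/k_v$, and let $Z_0$ be the largest not exceeding $1/\Delta$. Thus $Z_0\le\omega_v$ for all $v$.

After the initial pruning step we raise $z$ to $Z_0$. Then, for $Z=Z_0,2Z_0,4Z_0,\dots$, we sweep from $Z$ to $2Z$ over the live vertices with $\omega_v\le Z$. The number of inspections $\pi_v$ is now the least power of two that is at least $4c_v$. We stop when a sweep ends with no live vertex left.

Invariant (I) is maintained. Up to time $\omega_v$ we have $\lambda_v\le k_v\omega_v\le w_v$. From then on, $v$ takes part in every sweep for as long as it is live. If it is still live after an inspection, then $w_v-\lambda_v>Z/4$. Before its next inspection its load grows by at most $c_vZ/\pi_v\le Z/4$.

At the end there are $\rho+s>s$ active edges, and all their vertices lie in $R$. So an optimal solution buys a vertex of $R$. Applying Lemma 1 at the moment when the first such vertex was disallowed, we get

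$$\min_{h\in R}b_h\le\mathrm{OPT}. \tag{9}$$

**Lemma 6.** *For any $h\in R$, a solution of cost at most $f\beta\,b_h$ can be built in $O(N)$ time.*

*Proof.* We use the following inequality for integers:

$$\lceil j/k\rceil\,(k+1)\le2j\qquad\text{if } j>k\ge1. \tag{10}$$

To see it, let $x=\lceil j/k\rceil\ge2$. Then $2j\ge2(x-1)k+2=x(k+1)+(x-2)(k-1)$.

If $h$ was disallowed in the initial pruning step, one copy of $h$ is a solution, and it costs $w_h=b_h$. Otherwise we define a *base moment* and a set $T$ of one or two vertices.

- If $h$ was disallowed at its own inspection, that is the base moment, and $T=\{h\}$.
- If $h$ was pruned after the opening of a vertex $r$, the base moment is just before that opening, and $T=\{h,r\}$.

Unmarked quantities refer to the base moment. In both cases $b_h=D+\gamma$, where $\gamma=w_h-\lambda_h\ge0$.

Our first task is to assign to $T$ exactly $\rho$ edges outside $F$, together with all edges of the sets $B_u=L_u\cap F$ for $u\in T$, at a cost of at most

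$$\gamma+\beta\Big(2\rho z+\sum_{u\in T}y(B_u)\Big). \tag{11}$$

Suppose $T=\{h\}$. Then $h$ is ripe and $k_h<\rho\le d_h$, so $B_h=\emptyset$ and $\lambda_h=k_hz$. Assign to $h$ any $\rho$ of its active edges. By (8) and (10), the cost is at most $\lceil\rho/k_h\rceil\,\beta(k_h+1)z\le2\beta\rho z$.

Suppose $T=\{h,r\}$. Both vertices are live, so $1\le c_h,c_r\le\rho-1$. Order the active edges so that those of $F_r$ come first. Let $c'_h$ be the value of $c_h$ after $r$ is opened. Since $h$ was then pruned, $c'_h\ge\rho-d_r$. The set $L_h$ has $c_h$ edges outside $F$, and $c_h-c'_h$ of them lie in $F_r$. Therefore
$$|F_r\setminus L_h|=d_r-c_h+c'_h\ge\rho-c_h.$$
Put $j=\rho-c_h\ge1$. Assign $L_h$ to $h$. Assign to $r$ any $j$ edges of $F_r\setminus L_h$, together with $B_r\setminus L_h$. One copy of $h$ suffices, and by (8),
$$w_h=\gamma+\lambda_h\le\gamma+\beta\big(y(B_h)+(c_h+1)z\big).$$

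If $j\le k_r$, one copy of $r$ suffices. Indeed, either $d_r\le k_r$ and all edges assigned to $r$ lie in $L_r$, or $d_r>k_r$ and $B_r=\emptyset$. Since $r$ is ripe, this copy costs at most $\beta(y(B_r)+(c_r+1)z)$. As $(c_h+1)+(c_r+1)\le2\rho$, we obtain (11).

If $j>k_r$, then $d_r>k_r$, so $B_r=\emptyset$ and $\lambda_r=k_rz$. By (8) and (10), the copies of $r$ cost at most $2\beta jz$. As $(c_h+1)+2j\le2c_h+2j=2\rho$, we obtain (11) again.

Our second task is to assign the rest of $F$. Take the vertices opened before the base moment in reverse order. For such a vertex $v$, let $z_v$ be the time of its opening. Both $F_v$ and $L_v$ are final segments of $\delta(v)$. Let $B_v$ be the larger of the two, and let $P_v$ be the set of edges of $F_v$ that are unassigned when we reach $v$. If $P_v=\emptyset$, skip $v$. Otherwise *keep* $v$ and assign to it all unassigned edges of $B_v$. In the end all of $F$ is assigned, so the number of assigned edges is $|F|+\rho=m-s$.

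We claim that the copies of a kept vertex $v$ cost at most

$$\beta\big(y(B_v)+y(P_v)\big). \tag{12}$$

If one copy suffices, this follows from $w_v\le\beta(y(L_v)+z_v)$, because $L_v\subseteq B_v$ and $P_v$ contains an edge of value $z_v$. If more are needed, then $|B_v|>k_v$. In that case $B_v=F_v$, the edges assigned to $v$ are exactly $P_v$, and $\lambda_v=k_vz_v$. By (8) and (10), the cost is at most $2\beta|P_v|z_v=2\beta\,y(P_v)$, which is at most (12).

Now add (11) to the bounds (12) of all kept vertices, and count how often an edge $e\in F$ appears. If $e$ lies in no set $P_v$, it appears at most once for each of its vertices, so at most $f$ times.

Suppose $e\in P_v$. Once a vertex $u$ in $T$ or a kept vertex $u$ has been handled, all of $B_u$ is assigned. So $e\notin B_u$ for every such $u$ handled before $v$. A vertex handled after $v$ was opened before $v$, so it does not belong to $e$. Hence $e$ appears exactly twice, and $2\le f$.

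The total cost is therefore at most
$$\gamma+\beta\big(f\,y(F)+2\rho z\big)\le\gamma+f\beta D\le f\beta\,b_h.$$
Given the order in which the edges froze, the construction takes a constant number of passes over the incidence lists. □

The algorithm returns the solution of Lemma 6 for the vertex of $R$ with the smallest bound. By (9), this is an $f\beta$-approximation for the scaled weights, and so it has the ratio (7) for the original weights.

**Running time.** Freezing and pruning take $O(N)$ time in total, with the live vertices kept in lists indexed by $c_v$. If $v$ is live at the start of a sweep, at time $Z$, then
$$c_vZ\le\lambda_v\le w_v<2k_v\omega_v.$$
The sweeps in which $v$ takes part start at times $\omega_v,2\omega_v,4\omega_v,\dots$, so its values of $c_v$ in them add up to at most $4k_v\le4|\delta(v)|$. The same inequality shows that no vertex is live once $Z>\max_vw_v$, so there are $O(\log N)$ sweeps.

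We bucket the vertices by $\omega_v$. Before each sweep we add one bucket to the current set and discard the vertices that are no longer live. As in Lemma 4, all sweeps together then take $O(N)$ time.

It remains to compute the numbers $\omega_v$. The exponent of $\omega_v/Z_0$ is the position of the leading bit of $\lfloor w_v/(k_vZ_0)\rfloor$, an integer of $O(\log N)$ bits. On a word RAM it is found with $O(1)$ lookups in a table that takes $O(N)$ time to build. Every inspection time is a multiple of $Z_0^2/4$ and is at most $N^{O(1)}$. So after scaling, all values can be stored exactly with $O(\log N)$ bits.

With real weights and no rounding operation, we scale to $\max\{1,Mw_v/W\}$ instead. The analysis of the ratio is unchanged. Each $\omega_v$ is then found by binary search among $O(\log N)$ powers of two. We have proved the following.

**Theorem 2.** *Consider PARTIAL CAPACITATED VERTEX COVER with soft capacities, on hypergraphs of size $N$ whose edges have at most $f$ vertices, $f\ge2$. Let $\Delta=\max_v\min\{k_v,|\delta(v)|\}$. There is a deterministic algorithm with ratio $f\left(1-\frac1{2\Delta+2}\right)$. It runs in $O(N)$ time on a word RAM with multiplication and division and words of $\Omega(\log N)$ bits, if the weights are nonnegative integers that fit in a word. For nonnegative real weights, in the model of Theorem 1, it runs in $O(N+n\log\log N)$ time.*

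Taking $f=2$ and $k_v=|\delta(v)|$ gives a $\left(2-\frac1{\Delta+1}\right)$-approximation for weighted partial vertex cover in graphs of maximum degree $\Delta$, in $O(n+m)$ time on the word RAM.

## 5 Conclusion

Weighted partial vertex cover can be approximated within a factor of 2 in linear time. On a word RAM with integer weights, the same holds with soft capacities, and factor $f$ is attainable in hypergraphs of rank $f$.

We leave two questions open. The first is whether the capacitated problem has a linear-time 2-approximation that uses only arithmetic and comparisons on the weights. The second is whether linear time is possible when edges carry arbitrary profits, as in [1]. Our argument does not cover that case, because the edge that pays for an early opening might have very little profit.

## A Pseudo-code for the capacitated algorithm

```
PARTIAL-CAPACITATED-COVER(V, E, w, k, s)
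  scale the weights and bucket the vertices by ω_v
  z ← 0;  ρ ← m − s;  PRUNE
  Z ← Z_0
  while some vertex is live
      A ← the live vertices with ω_v ≤ Z
      for v in A
          π_v ← least power of two that is at least 4·c_v
          schedule v at the times Z(1 + i/π_v), 0 ≤ i < π_v
      for each scheduled pair (t, v), in order of t
          z ← t
          if v is live and w_v − λ_v ≤ z/4
              if d_v < ρ
                  open v;  PRUNE
              else
                  DISALLOW(v)
      Z ← 2Z
  h ← the vertex of R with the smallest bound b_h
  return the solution of Lemma 6 for h

PRUNE
  for each live v with c_v ≥ ρ
      DISALLOW(v)

DISALLOW(v)
  b_v ← y(F) + ρ·z + w_v − λ_v
  add v to R and record its base moment
```
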